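# How Much Scan Order Can Matter in Gibbs Sampling: Extremal Models and Matching Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler can visit its $n$ variables at random or in a fixed cyclic order. He, De Sa, Mitliagkas and Ré bounded each of the two mixing times in terms of the square of the other, and asked how far apart they can really be. We determine the answer up to absolute constants. Among models with $\log(1/\pi_{\min})\le L$, the largest factor by which random scan can be slower than a systematic scan is $\Theta(L)$. The largest factor by which a systematic scan can be slower than random scan, or than another systematic scan, is $\Theta(n^2L)$. Binary models attain these factors throughout the range $C\log n\le L\le e^{cn}$. Hence the factor $L$ cannot be removed, which answers a question of Gaitonde and Mossel, and either scan can need exponential time while the other mixes in polynomial time. If chunks of at most $B$ variables are reshuffled between sweeps, then $n^2$ is replaced by $B^2$, and this too is sharp.

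## 1 Introduction

Gibbs sampling draws from a joint distribution $\pi$ on $n$ variables by redrawing one variable at a time from its conditional distribution. The rule that picks the next variable is the *scan order*. Random scan $R$ makes a fresh uniform choice at every step, and systematic scan $S_\alpha$ cycles through a permutation $\alpha$. Sequential memory access favors systematic scan, but random scan is easier to analyze. One would therefore like to know how many steps can be lost by exchanging them.

He, De Sa, Mitliagkas and Ré [8] showed that the loss can be polynomial in $n$. Their main theorem limits the loss for a lazy systematic scan $S$:

$$(1/2-\epsilon)^2\,t_{\rm mix}(R,\epsilon)\le 2\,t_{\rm mix}^2(S,\epsilon)\log\frac1{\epsilon\pi_{\min}},$$

$$(1/2-\epsilon)^2\,t_{\rm mix}(S,\epsilon)\le \frac{8n^2}{(\min_{x,i}P_i(x,x))^2}\,t_{\rm mix}^2(R,\epsilon)\log\frac1{\epsilon\pi_{\min}}.$$

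Here $P_i$ resamples variable $i$, and $\pi_{\min}$ is the least positive probability. They also raised the problem of comparing two systematic scans. To our knowledge, later work has left a gap between upper bounds and examples in all three comparisons.

We close the three gaps (Table 1). Our results cover the larger family of *chunked scans* in Algorithm 1. The *width* $B$ of such a scan is the size of its largest chunk. Width $n$ gives systematic scan and width $1$ gives random reshuffling. Intermediate widths keep memory access sequential within each chunk.

> **Algorithm 1: Chunked scan**
>
> **Input:** a partition of the variables into ordered lists, called chunks.
>
> **Repeat:** draw a fresh uniform ordering of the chunks. Go through the chunks in that order, resampling the variables of each chunk one by one as listed.

Our contributions are the following.

- In Section 3, we construct models that attain every entry in the last column of Table 1. The faster scan always mixes in polynomial time. So without a condition on $\pi_{\min}$, the two mixing times are not even polynomially related.
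- In Section 4, we prove the matching upper bounds. They remove both squares, the laziness and the holding probability from the theorem above. The bound in the second row of the table is due to Gaitonde and Mossel [5].

**Table 1: Worst-case ratios of mixing times when $\log(1/\pi_{\min})\le L$.** Here $t$ is the mixing time in the denominator.

| Ratio | Earlier upper bound | Earlier example | This paper |
|---|---|---|---|
| $R$ over $S_\alpha$ | $tL$ for lazy scan [8]; $\mathrm{poly}(n,t)L$ [5] | $n$ [8] | $\Theta(L)$ |
| $S_\alpha$ over $R$ | $n^2L$ [5] | $n^2$ [15] | $\Theta(n^2L)$ |
| $S_\alpha$ over $S_\beta$ | $\mathrm{poly}(n,t,L)$ [5] | $n$ [8] | $\Theta(n^2L)$ |
| width $B$ over $R$ | | | $\Theta(B^2L)$ |

## 2 Related Work

Most progress since [8] concerns spectral gaps. Improving on Chlebicka, Łatuszyński and Miasojedow [3], Gaitonde and Mossel [5] proved that systematic scan loses at most a factor $O(n^2L)$, and they gave a polynomial converse. The discrete pyramid of Roberts and Rosenthal [15] shows that $n^2$ is needed. Footnote 1 of [5] asks whether the logarithmic factor $L$ can be removed. Stronger results are available for bipartite and bounded-degree models [2, 7].

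Kwon [11] observed that the quantum union bound [6, 14] and the detectability lemma [1] give sharp comparisons between the gap of random scan and the operator-norm gap of one sweep. A nonreversible chain can mix much faster than its norm gap suggests, so this does not by itself give a linear comparison of mixing times. We obtain one by applying the same union bound to the entire run.

Scan order is also studied in optimization. Our bound for chunked scans combines the one-sweep estimate of [1, 5] with a leave-one-out argument, in the spirit of stability analyses of sampling without replacement [13, 16]. See [12] for recent results on reshuffled gradient descent. The preprint [18] concerns randomly permuted coordinate descent, the counterpart of width $1$. We have not compared its results with ours, and we claim no priority for that case of Lemma 4.

Our models build on several earlier ideas. Islands joined by a light bridge come from [8]. Ding and Peres [4] and Hermon and Peres [9] showed that a bounded change of edge weights can steer a random walk away from shortcuts, and [9] obtained the optimal logarithmic factor for graphs. We produce such a change through the scan order alone, and simultaneously with a slowdown of order $n^2$. It was known for coordinate descent that a forward pass followed by a backward pass can still lose $n^2$ [17]. We separate time scales by the classical method of perturbed test functions [10].

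## 3 Models in Which Scan Order Matters Most

A *model* is a distribution $\pi$ on a product of $n$ finite sets. We assume that its support $\Omega$ is connected under single-variable changes, and that no variable is constant on $\Omega$. These assumptions force $|\Omega|>n$, so $\log(1/\pi_{\min})>\log n$.

A *step* is one update, and a *sweep* is $n$ steps. The mixing time $t_{\rm mix}(X,\epsilon)$ of a scan $X$ is the first step at which, from every initial state, the law of the sampler is within $\epsilon$ of $\pi$ in total variation. We write $t_{\rm mix}(X)$ when $\epsilon=1/4$. All implied constants are absolute.

**Theorem 1.** *There are constants $c,C>0$ with the following property. Let $n\ge C$ and $C\log n\le L\le e^{cn}$. Let $S$ be any chunked scan, of width $B$, and let $\alpha$ be any permutation. Each of the following holds for some model on $\{0,1\}^n$ with $\log(1/\pi_{\min})\le L$:*

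*(a) $t_{\rm mix}(R)\ge cL\;t_{\rm mix}(S)$;*

*(b) $t_{\rm mix}(S)\ge cB^2L\;t_{\rm mix}(R)$;*

*(c) $t_{\rm mix}(S_\alpha)\ge cn^2L\;t_{\rm mix}(S_\beta)$ for some permutation $\beta$.*

*In each case the mixing time on the right is at most $n^C$. If $L\ge Cn\log n$, the model can be chosen to give every configuration positive probability.*

The construction has three stages. The *archipelago* makes a Gibbs sampler imitate a walk on a network whose rates depend on the scan. The *regenerator* is a link in this network whose conductance varies with the scan by a factor of order up to $n^2$. The *tilted grid* arranges links so as to gain a further factor $L$. The claim and lemmas of this section are proved in Appendix A. Throughout the construction, $n$ is sufficiently large.

### 3.1 Archipelago

An archipelago has a finite set $V$ of *islands*, with masses $W(v)>0$, and a finite set of *bridges*. One island $\star$ is the *sink*. We designate $4d\le n/2$ of the variables as *ports* and number them $1,\dots,4d$.

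A bridge $b$ has a weight $c_b>0$ and a nonempty set $J_b$ of ports. Each port $i\in J_b$ leads to an island $v_b(i)$, which $b$ is said to *touch*. Every island other than the sink touches between one and four bridges.

**Variables.** Let $\ell$ be the least even integer such that $2^{\ell-1}$ is at least the total number of islands and bridges. We require $2\ell+2\le n/2$. Give the bridges and islands distinct labels $\bar b,\bar v\in\{0,1\}^\ell$ of even parity, with the sink labeled by all ones. Write a configuration as $(p,y,y',\varphi)$. Here $y,y'\in\{0,1\}^\ell$ and $\varphi\in\{0,1\}^2$, and $p$ holds the remaining variables, including the ports. Let $e_i$ be the value of $p$ with a single one, at port $i$.

**State Space.** Bridge $b$ is the single state $(0,\bar b,0,00)$. Island $v$ is a set of states $I_v$, made of a core and several piers.

- The *core* consists of the states $(p,y,\bar v,11)$ in which $p$ has at most one nonzero entry and $y\in\Gamma_v$. For the sink, $\Gamma_\star=\{0,1\}^\ell$. Otherwise, $\Gamma_v$ is the union of one shortest path from $0$ to $\bar b$ for each bridge $b$ touching $v$.
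- There is a *pier* for each pair $(b,i)$ with $v_b(i)=v$. This is the path that starts at $(e_i,\bar b,0,00)$, switches on the ones of $\bar v$ in $y'$ from left to right, and ends at $(e_i,\bar b,\bar v,10)$.

Each state of $I_v$ has unnormalized probability $W(v)/|I_v|$. Bridge $b$ has unnormalized probability $\delta c_b$, where $\delta$ is small. All other configurations have probability zero. We require

$$c_b\le n^7\,W(v)/|I_v|\quad\text{whenever $b$ touches $v$.}\tag{1}$$

**Claim 1.** *The sets $I_v$ are connected and lie at pairwise Hamming distance at least two. The neighbors of $b$ in $\Omega$ are exactly the states obtained by flipping a port $i\in J_b$, and that flip leads into $I_{v_b(i)}$. No variable is constant, and $|I_v|\le n^3$ for $v\ne\star$.*

**Motion Between Islands.** A sampler that steps onto a bridge almost always leaves through the next port to be updated. Let $\nu^X_b(i,j)$ be the probability that, after scan $X$ updates $i$, the first variable of $J_b$ that it updates is $j$. This suggests that a sweep acts like time $\delta$ of the continuous-time walk on $V$ with generator

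$$\mathcal G_Xg(u)=\frac1{W(u)}\sum_b c_b\sum_{i:\,v_b(i)=u}\ \sum_{j\in J_b}\nu_b^X(i,j)\,\bigl(g(v_b(j))-g(u)\bigr).\tag{2}$$

The next lemma makes this precise in a form that can be used for exponentially many sweeps. Let $K$ be the transition matrix of one sweep. Define a stochastic matrix $H$ from $\Omega$ to $V$ as follows. It sends a state of $I_v$ to $v$. It sends a bridge $b$ to $v_b(j)$, where $j$ is the first variable of $J_b$ updated by a freshly started scan. Let $U$ be the stochastic matrix from $V$ to $\Omega$ whose row $v$ is uniform on $I_v$.

**Lemma 1.** *There is an absolute constant $C_0\ge9$ such that, for $\delta=n^{-C_0}$, the following hold whenever $X$ is random scan or a chunked scan.*

*(i) Let $g:V\to\mathbb R$ and $\omega:V\to(0,\infty)$ satisfy $\omega(u)\le2\omega(v)$ and $|g(u)-g(v)|\le n^2\omega(u)$ whenever $u$ and $v$ touch a common bridge. Then some $\tilde g:\Omega\to\mathbb R$ satisfies, pointwise,*

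$$|\tilde g-Hg|\le n^{-2}H\omega,\qquad K\tilde g-\tilde g\le\delta\,H\bigl(\mathcal G_Xg+n^{-2}\omega\bigr).$$

*(ii) For some integer $\tau\le1/(n^2\delta)$, each row of $K^\tau$ is within $0.01$ of the same row of $HU$ in total variation.*

*(iii) From any state of an island, any update leaves that island with probability at most $n^{-2}$.*

We use this value of $\delta$ from now on.

### 3.2 Regenerator

A *link* joins two islands $u,v$ through a single bridge. We use two types. In a *plain* link, ports $1$ and $2$ lead to $u$ and $v$. A *regenerator* has $d$ additional islands $s_1,\dots,s_d$ of its own, called *cells*. Its ports $1,\dots,4d$ lead, in order, to

$$\underbrace{u,\dots,u}_{d},\ s_1,\dots,s_d,\ \underbrace{v,\dots,v}_{d},\ s_d,\dots,s_1 .$$

For each scan below, the flow that (2) assigns to a pair of islands is the same in both directions. A link is therefore an electrical network. Let $\kappa^X$ be its effective conductance between $u$ and $v$ when $c_b=1$. If $\mathcal G_Xg$ vanishes on the cells, the link contributes $c_b\kappa^X(g(v)-g(u))$ to $W(u)\mathcal G_Xg(u)$.

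**Random Scan.** Here $\nu_b(i,j)=1/|J_b|$, so a plain link has $\kappa=1/2$. In a regenerator with $g(u)=0$ and $g(v)=1$, the harmonic value on every cell is $1/2$. Each of the $d$ ports of $u$ sees the average value $1/2$, so $\kappa=d/2$.

**Ports in Different Chunks.** Let $D=|J_b|$ and $j\neq i$. Among the variables of $J_b$, port $j$ directly follows $i$ within a sweep with probability $1/D$. With probability $1/D^2$, port $i$ is last in one sweep and $j$ is first in the next. All conductances of random scan are thus multiplied by $1+1/D$.

**Slow Systematic Scan.** Suppose the ports lie in one chunk, in the order $1,\dots,4d$. A plain link has $\kappa=1$. A regenerator becomes the path $u,s_1,\dots,s_d,v$ with unit conductances, so $\kappa=1/(d+1)$.

**Fast Systematic Scan.** Rearrange the ports within that chunk so that they lead to $d-1$ repetitions of $u,v$, followed by $u,s_1,\dots,s_d,v,s_d,\dots,s_1$. This adds a direct conductance $d-1$ to the path, so $\kappa=d^2/(d+1)$. A plain link still has $\kappa=1$.

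**Table 2: Effective conductances.**

| Link | Random scan | Different chunks | Slow order | Fast order |
|---|---|---|---|---|
| Plain | $1/2$ | $3/4$ | $1$ | $1$ |
| Regenerator | $d/2$ | $(4d+1)/8$ | $1/(d+1)$ | $d^2/(d+1)$ |

### 3.3 Tilted Grid

Let $6\le d\le n/8$, and let $X$ and $Y$ be two scans from Table 2. We will make $X$ slow and $Y$ fast. Suppose the two link types can be numbered $1$ and $2$ so that

$$a:=\frac{\kappa_1^Y}{\kappa_1^X}\ \ge\ \max\left\{\frac12,\ \frac{36}{25}\cdot\frac{\kappa_2^Y}{\kappa_2^X}\right\}.\tag{3}$$

**State Space.** Fix a large integer $m$. Put $\rho=33/32$ and $h=\lceil\log_\rho m\rceil$. The *grid islands* are the pairs $(k,z)$ with $0\le k<m$ and $0\le z<h$. Every pair with $k=m$ or $z=h$ denotes the sink. For each $0\le k<m$ and $0\le z<h$, add two links:

- a *rising* link of type 1 between $(k,z)$ and $(k+1,z+1)$, with weight $2^k/\kappa_1^X$;
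- a *falling* link of type 2 between $(k,z+1)$ and $(k+1,z)$, with weight $\frac65\,2^k/\kappa_2^X$.

Omit the one link that would join the sink to itself. The masses are $W(k,0)=h2^k$ and $W(k,z)=2^k$ for $z\ge1$. A cell of bridge $b$ has mass $c_b/(8d^4)$. Finally,

$$W(\star)=n^3\,|I_\star|\Bigl(\sum_{v\ne\star}W(v)+\sum_bc_b\Bigr).$$

Thus $\pi(I_\star)\ge0.99$, and a sampler must find the sink in order to mix.

**Comparison of Mixing Times.** Write the effective conductances of the rising and falling links as $a_+2^k$ and $a_-2^k$. By (3),

$$a_+=1,\ \ a_-=\tfrac65\quad\text{under }X;\qquad a_+=a,\ \ a_-\le\tfrac56a\quad\text{under }Y.\tag{4}$$

Under $Y$ the walk drifts upward, and it reaches $z=h$ in time $O(h/a)$. Under $X$ it is pushed toward the bottom row, where each visit lasts for time of order $h$. It then needs order $m$ visits either to cross the grid or to make a rare excursion to the top. The next lemma confirms this picture for the Gibbs samplers themselves.

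**Lemma 2.** *There is a constant $c>0$ such that, for sufficiently large $n$ and $m$ with $m\le e^{cn}$, the tilted grid is a model with $\log(1/\pi_{\min})=O(m+\log n)$ and*

$$t_{\rm mix}(Y)\le n^{O(1)},\qquad t_{\rm mix}(X)\ge c\,a\,m\;t_{\rm mix}(Y).$$

*The same two inequalities hold for a model of full support with $\log(1/\pi_{\min})=O(m+n\log(nm))$.*

*Proof of Theorem 1.* Take $m=\lfloor L/C_1\rfloor$ for a large constant $C_1$, and then take $C$ large. Lemma 2 gives $\log(1/\pi_{\min})\le L$. This also holds for the full-support model when $L\ge Cn\log n$, since then $n\log(nm)\le2n\log L\le6L/C$. It remains to satisfy (3) with a suitable $a$.

Suppose $B\ge48$. Take $d=\lfloor B/8\rfloor$, and choose the ports in a largest chunk, numbered in scan order. For (a), let $(X,Y)=(R,S)$ and let type 1 be plain. Then $a=2$, and the other ratio is $2/(d(d+1))$. For (b), let $(X,Y)=(S,R)$ and let type 1 be the regenerator. Then $a=d(d+1)/2$, and the other ratio is $1/2$.

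Suppose $B<48$. Take $d=6$, and choose the $24$ ports in different chunks. The ratio $\kappa^S/\kappa^R$ is $3/2$ for a plain link and $25/24$ for a regenerator, and these differ by the factor $36/25$. The same choices of $X$, $Y$ and types give $a=3/2$ in (a) and $a=24/25$ in (b).

For (c), take $d=\lfloor n/8\rfloor$ and number the ports in the order of $\alpha$. Let $\beta$ put them in the fast order. With $(X,Y)=(S_\alpha,S_\beta)$ and type 1 the regenerator, $a=d^2$ and the other ratio is $1$. ∎

## 4 Relative Bounds on Mixing Times via Projections

We now show that no model exceeds the separations of Section 3 by more than a constant factor.

**Theorem 2.** *Fix any model and $0<\epsilon<1/2$. Let $S$ be a chunked scan of width $B$, and let $Y$ be random scan or any chunked scan. Then*

$$(1/2-\epsilon)^2\,t_{\rm mix}(R,\epsilon)\le2\,t_{\rm mix}(S,\epsilon)\log\frac1{\epsilon\pi_{\min}},$$

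$$(1/2-\epsilon)^2\,t_{\rm mix}(S,\epsilon)\le16B^2\,t_{\rm mix}(Y,\epsilon)\log\frac1{\epsilon\pi_{\min}}.$$

The squares in [8] come from passing through conductance. We compare every scan with a single spectral quantity instead. Each $P_i$ is an orthogonal projection on $L^2(\pi)$, whose norm we write as $\|\cdot\|$. Define

$$\mathcal E(f)=\sum_{i=1}^n\|f-P_if\|^2,\qquad\lambda=\min\{\mathcal E(f):\ \mathbb E_\pi f=0,\ \|f\|=1\}.$$

Random scan has spectral gap $\lambda/n$. Connectedness gives $\lambda>0$, and testing a function of one variable gives $\lambda\le1$.

The first lemma says that none of these scans mixes much faster than random scan relaxes.

**Lemma 3.** *If $Y$ is random scan or a chunked scan, and $0<\epsilon<1/2$, then*

$$(1/2-\epsilon)^2\,\frac n\lambda\le2\,t_{\rm mix}(Y,\epsilon).$$

Its proof also covers the lazy systematic scan of [8], so the first inequality of Theorem 2 holds for that scan as well.

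The second lemma says that the loss in one sweep depends only on the width, however many chunks there are.

**Lemma 4.** *Let $P_\sigma$ be the random product of the $P_i$ that forms one sweep of a chunked scan of width $B$. If $\mathbb E_\pi f=0$, then*

$$\mathbb E_\sigma\|P_\sigma f\|^2\le\Bigl(1+\frac{\lambda}{3B^2}\Bigr)^{-1}\|f\|^2 .$$

The difficulty is that, partway through a sweep, most of $\mathcal E$ might belong to chunks that have already been used. To handle such a chunk, we delete it from the product. The deletion changes the result by no more than the displacement that the chunk originally caused. The deleted chunk is then distributed like the next chunk to be chosen.

Appendix B proves both lemmas and deduces Theorem 2.

## 5 Conclusion

Theorems 1 and 2 determine, up to constants, the worst-case cost of changing scan order as a function of $n$ and $\pi_{\min}$. The cost has two parts. The factor $n^2$ comes from long runs in a fixed order, and reshuffling chunks reduces it to $B^2$. The factor $\log(1/\pi_{\min})$ occurs in both directions and persists under complete reshuffling. Our extremal models use interactions among many variables, and we leave open the worst case for pairwise models such as the Ising model.

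## A Proofs for Section 3

### Proof of Claim 1

Each core is connected, and each pier ends next to its core. States on different piers have different values of $(e_i,\bar b)$, and such values differ in at least two places. States of different islands with $\varphi\in\{10,11\}$ differ in at least two places of $y'$. A state with $\varphi=00$ is at distance at least two from every core. This covers all pairs of states from different islands.

A bridge is at distance at least two from every other bridge and every core. It differs from each pier state in one place of $p$. It is therefore adjacent only to the first states of its own piers.

The variables in $p$ and $y$ vary on the core of the sink. Those in $y'$ and $\varphi$ equal $1$ on that core and $0$ on the bridges. Finally, for $v\neq\star$ we have $|\Gamma_v|\le4\ell+1\le2n$, and there are at most $2n$ piers with at most $n$ states each. Hence $|I_v|\le4n^2\le n^3$. ∎

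### Proof of Lemma 1

We assume $\delta\le n^{-9}$. In this proof, the exponents in $n^{O(1)}$ do not depend on $\delta$.

**The Ideal Chain.** Let $P_i^0$ be the limit of $P_i$ as $\delta\to0$. On $I_v$, it is the Gibbs update for the uniform distribution on $I_v$. From a bridge $b$, it moves through port $i$ if $i\in J_b$ and stays put otherwise. Let $K_0$ be the corresponding sweep, and put $\Pi=HU$. Then $UP_i^0=U$, $K_0H=H$ and $UH=I$. Consequently $K_0\Pi=\Pi K_0=\Pi^2=\Pi$.

**Mixing Within an Island.** Let $\mathcal D(f)$ be the sum of the squared differences of $f$ along the edges of $I_v$. The core is the Cartesian product of a star and $\Gamma_v$. The graph Laplacian has gap at least $1$ on a star or a cube, and at least $k^{-2}$ on any connected graph with $k\ge2$ vertices. The gap of a product is the smallest gap of its nontrivial factors. So if $\mu$ is the mean of $f$ on the core,

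$$\sum_{x\in\text{core}}(f(x)-\mu)^2\le4n^2\,\mathcal D(f).$$

The piers have at most $n$ states each and are attached to distinct core states. If $x'$ lies on a pier attached at $x$, then

$$(f(x')-\mu)^2\le2(f(x)-\mu)^2+2n\,\mathcal D_{\rm pier}(f),$$

where $\mathcal D_{\rm pier}$ counts the edges of that pier and the edge attaching it. Summing gives $\sum_{I_v}(f-\mu)^2=O(n^3)\mathcal D(f)$.

The uniform distribution on $I_v$ has $\mathcal E(f)=\mathcal D(f)/(2|I_v|)$, so its gap $\lambda$ is at least of order $n^{-3}$. The proof of Lemma 4 uses only the inequality $\mathcal E\ge\lambda\operatorname{Var}$, and it is independent of this appendix. It shows that one sweep contracts mean-zero functions on $I_v$ by a factor $1-n^{-O(1)}$. For random scan, the same follows directly from the gap.

We have $|I_v|\le2^n$, and the ideal chain leaves a bridge with probability at least $1/2$ in each sweep. Hence, for some $\tau=n^{O(1)}$, every row of $K_0^\tau-\Pi$ has $\ell^1$ norm at most $0.01$. Since $K_0^{j\tau}-\Pi=(K_0^\tau-\Pi)^j$ for $j\ge1$, the matrix

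$$Z=\sum_{t\ge0}(K_0^t-\Pi)$$

has rows of $\ell^1$ norm at most $3\tau$. It satisfies $(I-K_0)Z=I-\Pi$.

**A Weighted Norm.** Extend $\omega$ to $\Omega$ by giving it the value $\omega(v)$ on $I_v$ and, at a bridge, its maximum over the islands touched. Then $\omega\le2H\omega$ on $\Omega$. We use the norm $|f|_\omega=\max|f|/\omega$ on both $V$ and $\Omega$, along with the induced operator norms. The ideal chain never increases $\omega$. Therefore $P_i^0$, $H$ and $U$ have norm at most $1$, and $|Z|_\omega\le3\tau$.

Let $\Delta_i=P_i-P_i^0$. Its nonzero rows come in pairs, formed by a bridge $b$ with $i\in J_b$ and its neighbor $x\in I_u$ across port $i$. For such a pair,

$$\Delta_if(b)=\Delta_if(x)=\xi\,(f(b)-f(x)),\qquad\frac{\xi}{1-\xi}=\frac{\delta c_b|I_u|}{W(u)}\le\delta n^7,\tag{5}$$

by (1). The number $\xi$ is the probability of stepping from $x$ to $b$, which proves (iii). Also $|\Delta_i|_\omega\le3\delta n^7$, so $\Delta=K-K_0$ satisfies $|\Delta|_\omega\le\delta n^{O(1)}$. Taking $\omega\equiv1$, the rows of $K^\tau-K_0^\tau$ have $\ell^1$ norm at most $\tau\delta n^{O(1)}$. This proves (ii) when $C_0$ is large.

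**The First-Order Term.** Call $f$ a *lift* if it equals $g(v)$ on each $I_v$ and, at each bridge, is a convex combination of the values of $g$ on the islands touched. The function $Hg$ is a lift, and each $P_i^0$ maps lifts to lifts. By (5) and the hypothesis on $g$, every lift satisfies $|\Delta_if|_\omega\le\delta n^9$.

Fix the sequence $i_1,\dots,i_n$ of a sweep. Expand $P_{i_1}\cdots P_{i_n}Hg$ using $P_i=P_i^0+\Delta_i$. In a term with $j\ge1$ factors $\Delta_i$, the rightmost such factor acts on a lift. The term therefore has norm at most $\delta n^9(3\delta n^7)^{j-1}$, and there are at most $n^j$ such terms. Hence $|\Delta Hg|_\omega\le\delta n^{O(1)}$, and the terms with $j\ge2$ have total norm at most $\delta^2n^{O(1)}$.

Now take the term whose only such factor is at position $s$. Put $f_s=P^0_{i_{s+1}}\cdots P^0_{i_n}Hg$. Applying $U$ removes the factors to the left of $\Delta_{i_s}$ and leaves

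$$U\Delta_{i_s}f_s(u)=\sum_{b:\,v_b(i_s)=u}\frac{\xi}{|I_u|}\bigl(f_s(b)-g(u)\bigr),$$

with $\xi$ given for each $b$ by (5). The sum has at most $|I_u|$ terms. Replacing $\xi/|I_u|$ by $\delta c_b/W(u)$ therefore changes it by at most $\delta^2n^{16}\omega(u)$.

The number $f_s(b)$ is the expected value of $g$ on the island reached through the next updated port of $b$. The matrix $H$ accounts for the case in which that update falls in a later sweep. Each variable is updated once per sweep on average. Summing over $s$ and averaging over the sequence thus produces (2), and we obtain

$$|U\Delta Hg-\delta\,\mathcal G_Xg|_\omega\le\delta^2n^{O(1)}.\tag{6}$$

**The Corrected Function.** Set $\tilde g=Hg+Z\Delta Hg$. Then $|\tilde g-Hg|_\omega\le\delta n^{O(1)}$. Using $K_0H=H$ and $(I-K_0)Z=I-\Pi$, we get

$$K\tilde g-\tilde g=HU\Delta Hg+\Delta Z\Delta Hg .$$

By (6), this differs from $\delta H\mathcal G_Xg$ by at most $\delta^2n^{O(1)}$ in norm. Since $\omega\le2H\omega$, part (i) follows when $C_0$ is large. ∎

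### Proof of Lemma 2

**Size of the Model.** There are $O(mhn)$ islands and bridges, so $\ell=O(\log(nm))$. For small $c$ and large $n,m$, we have

$$2\ell+2\le n/2,\qquad h\le\min\{n,m/2\},\qquad m\le\rho^h\le2m .$$

All entries of Table 2 lie in $[1/(d+1),d]$. Thus $a\le2d^2$, and a link between columns $k$ and $k+1$ has weight in $[2^k/d,\ 2d\cdot2^k]$. It follows that $c_b/W(v)\le8d^4\le n^4$ whenever $b$ touches $v\ne\star$. Claim 1 now gives (1) for these islands, and the definition of $W(\star)$ gives it for the sink.

The support is connected because the network is. Every state has unnormalized probability at least $n^{-O(1)}$, and the total is at most $2^m(nm)^{O(1)}$. Hence $\log(1/\pi_{\min})=O(m+\log n)$.

**Eliminating the Cells.** Fix either scan, and let $\mathcal G$ be its generator (2). Let $\mathcal A$ be the generator on the grid islands and the sink obtained by replacing each link with its effective conductance.

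From $(k,z)$ with $z\ge1$, the $\mathcal A$-walk moves to $(k+1,z+1)$ at rate $a_+$ and to $(k+1,z-1)$ at rate $a_-$. If $k\ge1$, it also moves to $(k-1,z-1)$ at rate $a_+/2$ and to $(k-1,z+1)$ at rate $a_-/2$. With $\chi=\mathbf 1\{k\ge1\}$, the coordinate $z$ thus rises and falls at rates

$$r_\uparrow=a_++\chi a_-/2,\qquad r_\downarrow=a_-+\chi a_+/2 .$$

At $z=0$ only the upward moves remain, and their rates are divided by $h$.

**Claim 2.** *Let $F$ be a function on the grid islands and the sink, and choose $\zeta_e\ge0$ for each link $e$. Then $F$ has an extension $g$ to $V$ with these properties.*

- *On the cells of a link $e$ with ends $u,v$, we have $\mathcal Gg=-\zeta_e$ and*
$$\min\{F(u),F(v)\}\le g\le\max\{F(u),F(v)\}+\zeta_e/(8d^2).$$
- *At each grid island $u$, we have $\mathcal Gg(u)\le\mathcal AF(u)+\max_{e\ni u}\zeta_e$.*

*Proof.* On the cells of $e$, let $g$ be the harmonic extension of $F$ plus $\zeta_e$ times the expected time for the $\mathcal G$-walk to reach an end of $e$.

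This expected time is at most $1/(8d^2)$. For the first two columns of Table 2, a cell jumps directly to an end at rate at least $8d^4$. For the last two, the cells form a path with rate $8d^4$ in each direction, so the expected time is at most $(d+1)^2/(64d^4)$.

A grid island touches at most four bridges, through at most $d$ ports each, and $c_b/W(u)\le2d$. Its total jump rate is therefore at most $8d^2$. Both properties follow. ∎

**The Fast Scan.** Put $\theta=16/17$. Under $Y$, (4) gives $r_\uparrow-r_\downarrow\ge a/12$ and $r_\downarrow\le\theta r_\uparrow$. Define

$$F(k,z)=\frac{34}a\bigl(h-z+h\theta^z\bigr),\qquad F(\star)=0 .$$

The formula is nonnegative at the pairs that denote the sink, so we may use it there when bounding $\mathcal AF$ from above.

For $z\ge1$, the drift of $\theta^z$ is $\theta^{z-1}(1-\theta)(r_\downarrow-\theta r_\uparrow)\le0$, and the drift of $h-z$ is at most $-a/12$. At $z=0$, the expression in parentheses drops by $1+h/17$ at rate at least $a/h$. Hence $\mathcal AF\le-2$ on every grid island.

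Claim 2 with $\zeta_e=1$ gives a function $g$ with $\mathcal G_Yg\le-1$ off the sink and $0\le g\le69h/a\le138n$. The total jump rate from the sink is at most $n^{-2}$, so $\mathcal G_Yg(\star)\le0.01$. Lemma 1(i) with $\omega\equiv1$ now gives

$$K\tilde g-\tilde g\le\delta\bigl(0.02-H\mathbf 1_{V\setminus\{\star\}}\bigr),\qquad\max\tilde g-\min\tilde g\le70h/a .$$

Apply $K^j$ and sum over $0\le j<q$, where $q=\lceil1000h/(a\delta)\rceil$. This yields

$$\frac1q\sum_{j<q}K^jH\mathbf 1_{V\setminus\{\star\}}\le0.09 .$$

So for each initial state $x$, some $j<q$ has $K^jH(x,\star)\ge0.91$. By Lemma 1(ii), $K^{j+\tau}(x,\cdot)$ is within $0.10$ of the uniform distribution on $I_\star$, and hence within $0.11$ of $\pi$.

After a sweep ends, the remaining schedule is independent of the past and preserves $\pi$, so this bound persists. Also $\tau\le h/(a\delta)$. Therefore the distance to $\pi$ is at most $0.11$, from every initial state, at every step

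$$t\ge t_1:=\lceil1001\,nh/(a\delta)\rceil .\tag{7}$$

**The Slow Scan.** Under $X$, the pair $(r_\uparrow,r_\downarrow)$ is $(1,\frac65)$ or $(\frac85,\frac{17}{10})$. Define

$$F(k,z)=k+11z+\rho^z,\qquad F(\star)=m .$$

The formula is at least $m$ at the pairs that denote the sink, so again we may use it there in upper bounds.

For $z\ge1$, the drifts of $k$ and $z$ are $\frac{11}5(1-\chi/2)$ and $-\frac15(1-\chi/2)$. Thus $k+11z$ has zero drift, and

$$\mathcal AF\le\rho^z(\rho-1)(r_\uparrow-r_\downarrow/\rho)\le-\rho^z/1000 .$$

At $z=0$, a move raises $F$ by at most $12+\frac1{32}$, and the total rate is at most $8/(5h)$. So $\mathcal AF\le20/h$ there.

Put $\omega(k,z)=\rho^{\max\{z,\,k-m+h\}}$ and $\omega(\star)=\rho^h$. Across any link, $\omega$ changes by a factor of at most $\rho$. Let $\omega_e$ be its smaller value at the two ends of $e$, and give the cells of $e$ this value. Let $g$ be the extension from Claim 2 with $\zeta_e=n^{-2}\omega_e$.

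We check the hypothesis of Lemma 1(i). Across a link between grid islands, $F$ changes by at most $13\omega_e$. For a link to the sink, $\omega_e\ge m/2$, and $0\le F\le9m$ everywhere. So $g$ varies by at most $19\omega_e$ among the islands that touch the bridge of $e$. The lemma therefore supplies a function $\tilde g$.

Next, $\omega\le4g$ on $V$. At a grid island, either $\omega=\rho^z\le F$, or $k>m/2$ and $\omega\le2m\le4F$. The inequality is clear at the sink, and it passes to the cells by Claim 2. Consequently

$$\tfrac12Hg\le\tilde g\le2Hg .$$

On cells, $\mathcal G_Xg+n^{-2}\omega=0$. At a grid island with $k\le m/2$ we have $\omega=\rho^z$, so

$$\mathcal G_Xg+n^{-2}\omega\le\mathcal AF+2n^{-2}\rho^z\le21/h .$$

If $Hg(x)<m/4$, then $H(x,\cdot)$ is supported on islands of these two kinds. This is immediate when $x$ lies on an island. When $x$ is a bridge, one end of its link has $F<m/4$. That end has $k<m/4$ and $z\le h-2$, so the other end is a grid island with $k\le m/2$. We conclude that

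$$K\tilde g-\tilde g\le21\delta/h\quad\text{wherever }Hg<m/4 .$$

Start in $I_{(0,0)}$, where $\tilde g\le2$. Let $T$ be the first sweep at whose end $Hg\ge m/4$. By optional stopping and Markov's inequality, for large $m$,

$$\Pr(T\le q)\le\frac{2+21q\delta/h}{m/8}\le\frac15\qquad\text{whenever }q\le\frac{hm}{1000\,\delta}.$$

On $I_\star$ we have $Hg=m$. By Lemma 1(iii), a sampler that is in $I_\star$ partway through a sweep is still there at the end with probability at least $1-1/n$. So the sampler is in $I_\star$ with probability at most $1/4$ at every step

$$t\le t_0:=n\lfloor hm/(1000\,\delta)\rfloor .\tag{8}$$

Since $\pi(I_\star)\ge0.99$, this gives $t_{\rm mix}(X)>t_0$. By (7), $t_{\rm mix}(Y)\le t_1=n^{O(1)}$. The ratio $t_0/t_1$ is at least a constant multiple of $am$, as required.

**Full Support.** Fix $x^*\in\Omega$, and let $w$ be the least unnormalized probability on $\Omega$. Put $\eta=1/(1000(t_0+2t_1))$. Give each $x\notin\Omega$ the unnormalized probability $w\eta^{|x-x^*|}$, where the exponent is Hamming distance. The added total is at most $w((1+\eta)^n-1)\le w/100$. Thus $\pi$ moves by at most $0.01$ in total variation, and $\log(1/\pi_{\min})$ grows by $O(n\log(nm))$.

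Except with probability at most $\eta$ per step, the new sampler obeys the following rule. Inside $\Omega$, it moves as the old sampler does. Outside $\Omega$, it flips the chosen variable if that leads into $\Omega$, and otherwise sets that variable to its value in $x^*$. The probability of any exception during $t_0+2t_1$ steps is at most $0.001$. By (8), scan $X$ still has not mixed by step $t_0$.

Under the rule, the sampler has entered $\Omega$ once every variable has been chosen. This happens within $n$ sweeps, except with probability at most $ne^{-n}$. Since $n^2\le t_1$, (7) bounds the distance for $Y$ at step $2t_1$ by $0.11+0.01+0.001+ne^{-n}<1/4$. ∎

## B Proofs for Section 4

Write $Q_i=I-P_i$. This is also an orthogonal projection.

### Proof of Lemma 3

Let $t=t_{\rm mix}(Y,\epsilon)$, and let $A$ be the transition matrix of the first $t$ steps. It is an average of products of the $P_i$. Let $N_i$ be the expected number of updates of variable $i$ during these steps. Then $N_i\le\lceil t/n\rceil$ and $\sum_iN_i\le t$.

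**Mixing Implies Contraction.** This step is standard. Any two rows of $A$ are within $2\epsilon$ in total variation, so $A$ multiplies the oscillation $\max f-\min f$ by at most $2\epsilon$. The adjoint $A^*$ in $L^2(\pi)$ is stochastic and cannot increase oscillation. Hence every eigenvalue of $A^*A$ on mean-zero functions is at most $2\epsilon$. For mean-zero $f$ with $\|f\|=1$, it follows that

$$\langle f,f-Af\rangle\ge1-\sqrt{2\epsilon}\ge1/2-\epsilon .\tag{9}$$

**Contraction Takes Many Updates.** We use the argument behind the quantum union bound [6, 14]. Given any sequence $i_1,\dots,i_r$, put $g_0=f$ and $g_s=P_{i_s}g_{s-1}$. By Pythagoras,

$$\sum_s\|Q_{i_s}g_{s-1}\|^2=\|f\|^2-\|g_r\|^2\le2\langle f,f-g_r\rangle .$$

On the other hand,

$$\langle f,f-g_r\rangle=\sum_s\langle Q_{i_s}f,Q_{i_s}g_{s-1}\rangle\le\sum_s\|Q_{i_s}f\|^2+\frac14\sum_s\|Q_{i_s}g_{s-1}\|^2 .$$

Together these give $\langle f,f-g_r\rangle\le2\sum_s\|Q_{i_s}f\|^2$. Average over the products that make up $A$, and choose $f$ to attain $\lambda$. With (9), this yields

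$$1/2-\epsilon\le2\lambda\lceil t/n\rceil .\tag{10}$$

**Removing the Ceiling.** Some variable is updated with probability at most $t/n$. It is not constant, so it takes some value whose stationary probability lies in $(0,1/2]$. Starting from a state with that value shows that $\epsilon\ge1/2-t/n$. Considering $t\le n$ and $t>n$ separately, we get $\lceil t/n\rceil\le t/((1/2-\epsilon)n)$. Substituting into (10) proves the lemma. ∎

### Proof of Lemma 4

**One Chunk.** For a chunk $J$, let $P_J$ be the product of its projections, and put $\mathcal E_J(g)=\sum_{i\in J}\|Q_ig\|^2$. Apply the factors of $P_J$ to $g$ one at a time. The squared lengths of the successive displacements add up to $\|g\|^2-\|P_Jg\|^2$. By Cauchy–Schwarz, each intermediate vector $g'$ satisfies $\|g-g'\|^2\le B(\|g\|^2-\|P_Jg\|^2)$. If $g'$ is the vector just after $P_i$ is applied, then $\|Q_ig\|=\|Q_i(g-g')\|\le\|g-g'\|$. Therefore

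$$\|g-P_Jg\|^2\le B\bigl(\|g\|^2-\|P_Jg\|^2\bigr),\qquad\mathcal E_J(g)\le B^2\bigl(\|g\|^2-\|P_Jg\|^2\bigr).\tag{11}$$

**Unused Chunks.** Let $J_1,\dots,J_M$ be the chunks in the order in which their matrices act on $f$. This order is uniformly random. Put

$$g_0=f,\qquad g_t=P_{J_t}g_{t-1},\qquad D_t=\mathbb E\bigl(\|g_{t-1}\|^2-\|g_t\|^2\bigr).$$

For $s>t$, the pair $(J_s,g_t)$ has the same law as $(J_{t+1},g_t)$. By (11),

$$\mathbb E\,\mathcal E_{J_s}(g_t)\le B^2D_{t+1}.\tag{12}$$

**Used Chunks.** For $s\le t$, define $g_t^{(s)}$ like $g_t$, but with the factor $P_{J_s}$ deleted. The later factors are contractions, so $\|g_t-g_t^{(s)}\|\le\|g_s-g_{s-1}\|$. Moving $J_s$ to position $t$ preserves the law of the ordering. Hence $(J_s,g_t^{(s)})$ has the same law as $(J_t,g_{t-1})$. Since

$$\mathcal E_{J_s}(g_t)\le2\,\mathcal E_{J_s}(g_t^{(s)})+2B\,\|g_t-g_t^{(s)}\|^2,$$

the two parts of (11) give

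$$\mathbb E\,\mathcal E_{J_s}(g_t)\le2B^2D_t+2B^2D_s .\tag{13}$$

**Summation.** Add (12) and (13) over $0\le t\le M$ and $1\le s\le M$. The coefficient of $B^2D_j$ is

$$(M-j+1)+2j+2(M-j+1)\le3(M+1).$$

Each $g_t$ has mean zero, so $\mathcal E(g_t)\ge\lambda\|g_t\|^2\ge\lambda\|g_M\|^2$. Dividing by $M+1$, we find

$$\lambda\,\mathbb E\|g_M\|^2\le3B^2\sum_jD_j=3B^2\bigl(\|f\|^2-\mathbb E\|g_M\|^2\bigr).$$

Rearranging proves the lemma. ∎

### Proof of Theorem 2

Suppose a transition matrix $K$ preserves $\pi$ and has norm at most $e^{-\gamma}$ on mean-zero functions, where $0<\gamma\le1$. Applying $K^q$ to centered indicator functions shows that each of its rows is within $e^{-\gamma q}/(2\sqrt{\pi_{\min}})$ of $\pi$. The number of applications needed to reach distance $\epsilon$ is therefore at most

$$\left\lceil\frac1\gamma\log\frac1{2\epsilon\sqrt{\pi_{\min}}}\right\rceil\le\frac1\gamma\log\frac1{\epsilon\pi_{\min}} .$$

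The last inequality uses $\gamma\le1$ and $\pi_{\min}\le1/2$.

One step of random scan is positive semidefinite with gap $\lambda/n$, so we may take $\gamma=\lambda/n$. For one sweep of $S$, we may take $\gamma=\lambda/(8B^2)$. This follows from Lemma 4, Jensen's inequality, and the bound $\log(1+x)\ge3x/4$ on $[0,1/3]$. Hence

$$t_{\rm mix}(R,\epsilon)\le\frac n\lambda\log\frac1{\epsilon\pi_{\min}},\qquad t_{\rm mix}(S,\epsilon)\le8B^2\,\frac n\lambda\log\frac1{\epsilon\pi_{\min}} .$$

Bound $n/\lambda$ by Lemma 3, applied to $S$ in the first inequality and to $Y$ in the second. ∎
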